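# A short proof of posterior convergence for discretized log Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waagepetersen (2004) showed that posterior expectations for a discretized log Gaussian Cox process converge to the exact ones as the discretization is refined. A short, self-contained proof is given here. The domain is compact, the centred Gaussian field is continuous, and the mean is bounded and continuous almost everywhere and at the data points. The functional converges almost surely along the discretizations and satisfies a Gaussian growth bound in absolute value. Homogeneity is not needed. The tail theorem for Gaussian suprema used in the original proof is replaced by one reflection of an independent sample through its mean, followed by a union bound.

*Keywords:* Bayesian inference, discretization, Gaussian supremum, log Gaussian Cox process, posterior, reflection.

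## 1 Introduction

A log Gaussian Cox process (LGCP) is a Poisson process whose log intensity is an unobserved Gaussian field (Coles and Jones, 1991; Møller, Syversveen and Waagepetersen, 1998). For posterior computation the field is commonly replaced by a step function. Waagepetersen (2004, Theorem 1) justified this practice by proving convergence of posterior expectations. Later, Simpson et al. (2016) obtained Hellinger rates under smoothness assumptions, and Hildeman et al. (2018) proved total variation convergence for level set Cox processes.

Waagepetersen's proof is by dominated convergence, and we keep that outline. The difficulty is the dominating variable. If a continuous centred Gaussian field $\delta$ on a compact set has variance at most $\sigma^2$, one needs $\exp(\sup|\delta|^2/(2\psi^2))$ to be integrable for *every* $\psi>\sigma$. This fact is classical (Fernique, 1970; Landau and Shepp, 1970; Marcus and Shepp, 1972), and the original proof obtains the version it needs by quoting the logarithmic tail asymptotics of $\sup\delta$. One standard derivation uses Gaussian isoperimetry or concentration; see Ledoux (1996). The simplest derivation known to us starts from Fernique's inequality
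$$P(\sup|\delta|\le r)\,P(\sup|\delta|>r+\sqrt2\,t)\le P(\sup|\delta|>t)^2 .$$
It iterates this inequality along a recursively defined sequence of levels, and then sharpens the constant by applying the resulting bound to the remainder of a finite-dimensional approximation.

In this paper the required bound, with the sharp constant, comes from a single union bound. There is no iteration, and no theorem on Gaussian suprema is quoted. We use only that centred Gaussian laws are determined by their covariances, and the tail bound for one normal variable. The use of orthogonal invariance goes back to Fernique, and splitting off a finite-dimensional part is the classical way to the sharp constant. The counting step is the majority bound familiar from median-of-means estimation (see Minsker, 2015). The step we have not found in the literature is the reflection through the sample mean, which makes that bound applicable.

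The growth condition in Waagepetersen (2004) is printed without an absolute value on the functional. We read it with one, as dominated convergence requires. Section 4 shows that the statement is false otherwise.

## 2 Exact and discretized posteriors

Let $S\subset\mathbb R^d$ be compact and write $\|y\|=\sup_{s\in S}|y(s)|$. The log intensity is $Y=m+\delta$, where $m$ is deterministic and $\delta$ is a centred Gaussian field on $S$ with almost surely continuous paths. After discarding a null set, $\delta$ is a random element of $C(S)$, and its law is determined by its covariance function.

The data are a finite point pattern $x$ in a Borel window $W\subseteq S$ of volume $|W|>0$. The likelihood of a log intensity $y$ is
$$p(x|y)=\exp\Big(|W|-\int_W e^{y(s)}\,\mathrm ds+\sum_{\xi\in x}y(\xi)\Big). \tag{1}$$

A discretization $D=\{C_u\}_{u\in I}$ is a partition of $S$ into Borel cells, indexed by a finite set $I\subseteq S$ with $u\in C_u$. Put $y^D(s)=y(u)$ for $s\in C_u$. The map $y\mapsto y^D$ is linear, and
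$$\|y^D\|=\max_{u\in I}|y(u)|\le\|y\|.$$
Let $h$ be a real functional on $\mathbb R^S$, measurable in the sense that $h(Y)$ and the $h(Y^D)$ are random variables. Its exact and approximate posterior expectations are
$$\mathbb E[h(Y)|x]=\frac{\mathbb E[h(Y)p(x|Y)]}{\mathbb E\,p(x|Y)},\qquad 
\mathbb E[h(Y^D)|x]=\frac{\mathbb E[h(Y^D)p(x|Y^D)]}{\mathbb E\,p(x|Y^D)}. \tag{2}$$

## 3 Convergence of the discretized posteriors

Fix discretizations $D^k$, $k\ge1$, whose largest cell diameter tends to zero. Then $y^{D^k}(s)\to y(s)$ whenever $y$ is continuous at $s$. If $y\in C(S)$, then $\|y-y^{D^k}\|\to0$ by uniform continuity.

**Lemma 1.** *Let $S$ be compact and let $\delta$ be a continuous centred Gaussian field on $S$ with $\operatorname{Var}\delta(s)\le\sigma^2$ for all $s$, where $\sigma>0$. For every $\psi>\sigma$,*
$$\mathbb E\exp\big(\|\delta\|^2/(2\psi^2)\big)<\infty .$$

*Proof.* Fix $\tau\in(\sigma,\psi)$. Since $\|\delta-\delta^{D^k}\|\to0$ almost surely, we can choose $D=D^k$, with index set $I$, such that $P(\|\delta-\delta^D\|>\psi-\tau)\le1/16$. Call $f\in C(S)$ *rough* if $\|f-f^D\|>\psi-\tau$.

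Let $\delta_1,\dots,\delta_n$ be independent copies of $\delta$ with average $\bar\delta$, and reflect them through this average:
$$\delta_i'=2\bar\delta-\delta_i,\qquad i=1,\dots,n.$$
These fields are jointly Gaussian and centred. If $c$ is the covariance function of $\delta$, then
$$\mathbb E\,\delta_i'(s)\delta_j'(t)=\Big(\frac4n-\frac2n-\frac2n+1(i=j)\Big)c(s,t)=1(i=j)\,c(s,t).$$
So $\delta_1',\dots,\delta_n'$ are again independent copies of $\delta$. Likewise, $\sqrt n\,\bar\delta$ is a copy of $\delta$.

Suppose that $\bar\delta$ is rough. Since $\bar\delta=(\delta_i+\delta_i')/2$, the triangle inequality shows that, for each $i$, at least one of $\delta_i,\delta_i'$ is rough. Hence one of the two samples has at least $n/2$ rough members. There are two samples and at most $2^n$ sets of at least $n/2$ indices, so
$$P(\bar\delta\text{ is rough})\le2\cdot2^n\cdot16^{-n/2}=2\cdot2^{-n}.$$

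If $\|\bar\delta\|>\psi$, then either $\bar\delta$ is rough or $|\bar\delta(u)|>\tau$ for some $u\in I$. Each $\bar\delta(u)$ is centred normal with variance at most $\sigma^2/n$. Therefore, for all $n\ge1$,
$$P(\|\delta\|>\psi\sqrt n)=P(\|\bar\delta\|>\psi)\le2\cdot2^{-n}+2\operatorname{card}(I)\,e^{-n\tau^2/(2\sigma^2)}.$$
As $e^{1/2}<2$ and $\tau>\sigma$, it follows that
$$\mathbb E\exp\big(\|\delta\|^2/(2\psi^2)\big)\le e^{1/2}+\sum_{n\ge1}e^{(n+1)/2}P(\|\delta\|>\psi\sqrt n)<\infty. \qquad\square$$

**Theorem 1.** *Let $S$, $\delta$ and $\sigma$ be as in Lemma 1. Let $m$ be bounded on $S$ and continuous at every point of $S\setminus A$, where $|A|=0$ and $x\cap A=\emptyset$. Suppose that the measurable functional $h$ satisfies the following conditions.*

*(H1) For some $K>0$, $l\in\mathbb R$ and $\psi>\sigma$, and all step functions $y$ on the partitions $D^k$,*
$$|h(y)|\le K\exp\big(l\|y\|+\|y\|^2/(2\psi^2)\big).$$

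*(H2) $h(Y^{D^k})\to h(Y)$ almost surely.*

*Then the posterior expectations below are finite, and*
$$\lim_{k\to\infty}\mathbb E[h(Y^{D^k})|x]=\mathbb E[h(Y)|x].$$

*Proof.* Write $Y_k=Y^{D^k}$ and $R=\|m\|+\|\delta\|$. Then $\|Y_k\|\le R$, and $Y_k\to Y$ pointwise on $S\setminus A$. This set contains $x$ and almost all of $W$, so bounded convergence in (1) gives $p(x|Y_k)\to p(x|Y)>0$. By (H2),
$$h(Y_k)p(x|Y_k)\to h(Y)p(x|Y)\quad\text{almost surely.}$$

Fix $\psi_0\in(\sigma,\psi)$. By (1) and (H1),
$$|h(Y_k)|\,p(x|Y_k)\le K\exp\Big(|W|+\big(|l|+\operatorname{card}(x)\big)R+\frac{R^2}{2\psi^2}\Big)\le\text{const}\cdot\exp\Big(\frac{\|\delta\|^2}{2\psi_0^2}\Big). \tag{3}$$
The last inequality holds because the middle exponent is a quadratic polynomial in $\|\delta\|$ with leading coefficient $1/(2\psi^2)<1/(2\psi_0^2)$.

The right side of (3) is integrable by Lemma 1, so the numerators in (2) converge by dominated convergence. Taking $h\equiv1$ shows that the denominators converge to $\mathbb E\,p(x|Y)\in(0,\infty)$. $\square$

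**Remark 1.** *Waagepetersen (2004) assumes in addition that $\delta$ is homogeneous. The growth bound there is imposed on all piecewise continuous $y$ and has $\sup_S y$ in place of $\|y\|$. Since $|\sup_S y|\le\|y\|$, that bound on $|h|$ implies (H1), with $|l|$ in place of $l$. The conditions on $m$ are stated here in the form used in the original proof. Thus Theorem 1 contains the original theorem, for the whole range $\psi>\sigma$.*

**Remark 2.** *Theorem 1 applies to $h(y)=\int_S e^{y(s)}\mathrm ds$, and to $h(y)=y(s)^j$ and $h(y)=e^{jy(s)}$ for $s\notin A$ and $j\in\mathbb N$. For the moments $y(s)^j$ it matters that (H1) involves $\|y\|$, since $|y(s)|$ is not controlled by $\sup_S y$.*

## 4 Example

We show that an upper bound on $h$ cannot replace the bound on $|h|$ in (H1). Take $S=W=[0,1]$, $m=0$ and any $x$. Let $\delta$ be the continuous homogeneous Gaussian process with covariance $e^{-|s-t|}$. Let $D^k$ consist of $k$ intervals of equal length, each containing and indexed by its left endpoint, so that $Y^{D^k}(0)=Y(0)$.

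Let $N(y)$ be the number of distinct values that $y$ takes at the rational points of $S$. Almost surely $Y$ takes distinct values at distinct rationals, so $N(Y)=\infty$ and $N(Y^{D^k})=k$. Define
$$q_k=\frac{\mathbb E[1(Y(0)>k)\,p(x|Y^{D^k})]}{\mathbb E\,p(x|Y^{D^k})}>0,\qquad 
h(y)=-\sum_{k\ge1}q_k^{-1}\,1\big(N(y)=k,\ y(0)>k\big).$$
At most one term of the sum is nonzero. The functional $h$ is measurable and nonpositive, so it satisfies the one-sided growth bound. It also satisfies (H2), because almost surely
$$h(Y^{D^k})=-q_k^{-1}1(Y(0)>k)\to0=h(Y).$$
Nevertheless $\mathbb E[h(Y^{D^k})|x]=-1$ for every $k$, whereas $\mathbb E[h(Y)|x]=0$.

Under a one-sided bound, (3) still bounds $h(Y_k)p(x|Y_k)$ from above. Fatou's lemma then gives $\limsup_k\mathbb E[h(Y^{D^k})|x]\le\mathbb E[h(Y)|x]$, and the example shows that this inequality can be strict.
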